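# How far beyond the Gibbs-type framework do hierarchical Dirichlet processes go?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical processes have been proposed as priors for an exchangeable sample because, unlike under Gibbs-type priors, the probability of discovering a new species depends on the observed frequencies. We determine how much is gained in this way by hierarchies of Dirichlet processes. With two levels and any fixed concentration parameters, the frequencies change the discovery probability by a factor of at most 2, and this constant is exact. With any number of levels and fixed parameters, the factor is bounded by an absolute constant, which cannot be less than 4. For any depth and any hyperprior, the predictive odds between two observed species lie between Laplace's add-one odds and the empirical odds, and both bounds are sharp. We deduce a lower bound for samples from a power-law population. The log marginal likelihood of the best Dirichlet hierarchy falls short of that of a Gibbs-type prior by $k\log\log n+O_{\mathbb P}(k)$, where $k$ is the number of species among $n$ observations. The best single Dirichlet process has the same deficit.

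*Keywords:* Bayesian nonparametrics; discovery probability; hierarchical Dirichlet process; majorization; species sampling; total positivity

## 1 Introduction

A prior for species sampling is largely judged by what its prediction rule can extract from the data. Consider the exchangeable model

$$X_i\mid\tilde p\overset{\rm iid}{\sim}\tilde p,\qquad \tilde p\sim\mathcal Q,$$

where $\tilde p$ is discrete with non-atomic mean $P_0$. Suppose that $X_1,\dots,X_n$ take $k$ distinct values $x_j^*$, with frequencies $\boldsymbol n=(n_1,\dots,n_k)$. For the priors considered here,

$$\mathbb P[X_{n+1}\in\cdot\mid X_1,\dots,X_n]=w_0(\boldsymbol n)P_0+\sum_{j=1}^k w_j(\boldsymbol n)\,\delta_{x_j^*}.$$

Under a Gibbs-type prior, the discovery probability $w_0$ is a function of $(n,k)$ alone (Gnedin & Pitman, 2005; De Blasi *et al.*, 2015). Camerlenghi, Lijoi & Prünster (2018) lift this restriction by means of hierarchical processes, chiefly the hierarchical Dirichlet process (HDP) of Teh *et al.* (2006) and its Pitman–Yor version. They express the weights as sums over latent tables, and these sums involve all the frequencies. Their formulas leave open how strong the dependence is, and whether further levels would strengthen it.

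We answer both questions for Dirichlet hierarchies. Define

$$R_{n,k}=\max_{\boldsymbol n,\boldsymbol n'}\frac{w_0(\boldsymbol n)}{w_0(\boldsymbol n')},\qquad R=\sup_{n,k}R_{n,k},$$

where the maximum is over frequency vectors with sum $n$ and length $k$. Gibbs-type priors have $R=1$. The Good–Turing estimator, which is the number of singletons divided by $n$, has $R=\infty$. We prove that every HDP with fixed parameters has $R=2$, and that $R$ stays bounded uniformly in the depth and in the fixed parameters. We also prove sharp bounds on $w_i/w_j$ that survive arbitrary hyperpriors. They imply that depth does not repair the poor fit of the Dirichlet process to power-law data.

The closest earlier work concerns exact distribution theory and the number of clusters; see Camerlenghi *et al.* (2019), Bassetti *et al.* (2020) and Favaro *et al.* (2025). Bacallado *et al.* (2017) discuss sufficientness postulates for hierarchical models. Catalano & Del Sole (2025) remove the tables from the HDP posterior by a suitable hyperprior. Teh (2006) found empirically that Dirichlet hierarchies are inferior to Pitman–Yor hierarchies in language modeling. We know of no earlier bounds of the present kind that are uniform in the depth, the parameters and the sample.

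Section 2 fixes the notation, Section 3 states the bounds on the prediction rule, and Section 4 applies them to species sampling. All proofs are in the Appendix.

## 2 Hierarchies of Dirichlet processes and their random partitions

Write $\mathscr D(\alpha)$ for the Dirichlet process with base measure $\alpha$. Given $\boldsymbol c=(c_1,\dots,c_d)\in(0,\infty)^d$, the *Dirichlet hierarchy of depth $d$* is

$$\tilde p=\tilde p_1,\qquad \tilde p_i\mid\tilde p_{i+1}\sim\mathscr D(c_i\tilde p_{i+1}),\quad i=1,\dots,d,\qquad \tilde p_{d+1}=P_0. \tag{1}$$

The HDP is the case $d=2$.

The exchangeable partition probability function (EPPF) $\Pi(\boldsymbol n)$ is the probability that the ties in the sample form a specified partition with block sizes $\boldsymbol n$. If $\boldsymbol e_j$ is the $j$th unit vector, then

$$w_0(\boldsymbol n)=\frac{\Pi(\boldsymbol n,1)}{\Pi(\boldsymbol n)},\qquad w_j(\boldsymbol n)=\frac{\Pi(\boldsymbol n+\boldsymbol e_j)}{\Pi(\boldsymbol n)}.$$

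Let $(a)_m$ denote the rising factorial and $s(m,\ell)$ the signless Stirling numbers of the first kind. The symbols $\Pi'$ and $w_j'$ refer to the hierarchy $(c_2,\dots,c_d)$. Conditioning on $\tilde p_2$ gives the usual table representation

$$\Pi_{\boldsymbol c}(\boldsymbol n)=\frac1{(c_1)_n}\sum_{\boldsymbol\ell}c_1^{|\boldsymbol\ell|}\,\Pi'(\boldsymbol\ell)\prod_{j=1}^k s(n_j,\ell_j). \tag{2}$$

Here $\ell_j\in\{1,\dots,n_j\}$ counts the tables serving species $j$, and $|\boldsymbol\ell|=\sum_j\ell_j$. For $d=1$, $\Pi'$ is the indicator that all $\ell_j$ equal 1. The posterior law of $\boldsymbol\ell$ is proportional to the summand, and we set $L=|\boldsymbol\ell|$.

The tables of one level are the customers of the next. Iterating (2) gives a posterior Markov chain of frequency vectors, with totals $n=N_1\ge N_2=L\ge\dots\ge N_{d+1}=k$. Appending a singleton to the sample multiplies the weight of each path by $\prod_i c_i/(c_i+N_i)$. Therefore

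$$w_0(\boldsymbol n)=\frac{c_1}{c_1+n}\,\mathbb E[w_0'(\boldsymbol\ell)\mid\boldsymbol n]=\mathbb E\Big[\prod_{i=1}^d\frac{c_i}{c_i+N_i}\,\Big|\,\boldsymbol n\Big]. \tag{3}$$

We shall also use the functions

$$\lambda_c(m)=\sum_{r=1}^m\frac c{c+r},\qquad \varphi_c(x)=c\log(1+x/c),$$

which satisfy $\lambda_c(m)\le\varphi_c(m)$.

## 3 Bounds on the prediction rule

### 3.1 Observed species

**Theorem 1.** *For every Dirichlet hierarchy, and every mixture of such hierarchies over $(d,\boldsymbol c)$,*

$$\frac{n_i+1}{n_j+1}\le\frac{w_i(\boldsymbol n)}{w_j(\boldsymbol n)}\le\frac{n_i}{n_j}\qquad\text{whenever } n_i\ge n_j. \tag{4}$$

Thus a species seen twice is always between 1.5 and 2 times as likely to recur as a species seen once. A Gibbs-type prior of index $\sigma>0$ has odds $(n_i-\sigma)/(n_j-\sigma)$, which violate (4) when $n_i>n_j$. Its EPPF is therefore not a limit of EPPFs of mixtures of Dirichlet hierarchies.

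The upper bound in (4) is attained at $d=1$. The following example shows that the lower bound is sharp too.

**Example 1.** A level with large concentration $c$ merges a given pair of blocks with probability $1/c+O(c^{-2})$, and all other mergers have probability $O(c^{-2})$. Take $c_i=d/t$ and let $d\to\infty$. Then $\Pi_{\boldsymbol c}$ converges to the EPPF $\Pi^t$ of the coalescent at time $t$. Given that it has $k$ blocks, the coalescent assigns to a partition of $\{1,\dots,n\}$ the probability

$$\frac{(n-k)!\,k!\,(k-1)!}{n!\,(n-1)!}\prod_j n_j!$$

(Kingman, 1982). Its number of blocks is a pure death chain with rates $\binom r2$. As $t\to\infty$, this number equals $k$ with probability asymptotic to $e^{-\binom k2t}\prod_{r=k+1}^n\binom r2/\{\binom r2-\binom k2\}$. Hence

$$\Pi^t(\boldsymbol n)\sim e^{-\binom k2t}\,\frac{\prod_j n_j!}{(2k)_{n-k}},\qquad t\to\infty, \tag{5}$$

and $w_i/w_j\to(n_i+1)/(n_j+1)$.

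### 3.2 New species

**Theorem 2.** *Let $d=2$, fix $c_1,c_2>0$ and put $\lambda=\lambda_{c_1}(n-k)$. For every sample,*

$$\frac1{c_2+k+\lambda}\ \le\ \frac{c_1+n}{c_1c_2}\,w_0(\boldsymbol n)\ \le\ \frac1{\max\{c_2+k,\lambda\}}. \tag{6}$$

*Moreover, $R=2$ for every choice of $c_1$ and $c_2$.*

Each additional level contributes a factor to (3) that depends on the frequencies, so one might expect $R$ to grow geometrically with the depth. In fact it stays bounded.

**Theorem 3.** *Fix any $d\ge1$ and $\boldsymbol c\in(0,\infty)^d$. Set $\nu_1=n$, $\nu_{i+1}=\varphi_{c_i}(\nu_i)$ and*

$$W(n,k)=\prod_{i=1}^d\frac{c_i}{c_i+\max\{k,\nu_i\}}.$$

*Then every sample satisfies*

$$e^{-6}\,W(n,k)\le w_0(\boldsymbol n)\le e^{35}\,W(n,k). \tag{7}$$

*The supremum of $R$ over all $d$ and $\boldsymbol c$ is therefore finite, and it is at least 4.*

**Remark 1.** The constants in (7) are crude. What matters is that they depend on none of $d$, $\boldsymbol c$, $n$ and $k$. Up to these constants, the discovery probability of the whole hierarchy is an explicit function of the two statistics that a Gibbs-type prior uses. Theorems 2 and 3 make no claim about hyperpriors, under which the frequencies also act through the posterior of $\boldsymbol c$.

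### 3.3 Hierarchies of Pitman–Yor processes

Uniform bounds of this kind are not automatic for hierarchical priors. Let $\tilde p\mid\tilde p_0\sim{\rm PY}(\sigma,\theta;\tilde p_0)$ and $\tilde p_0\sim{\rm PY}(\sigma_0,\theta_0;P_0)$, with $\sigma,\sigma_0\in(0,1)$ and $\theta,\theta_0>0$.

**Proposition 1.** *Put $\tau(x)=(\theta+\sigma x)/(\theta_0+x)$. Then*

$$R_{n,k}\le\max\{\tau(k)/\tau(n),\ \tau(n)/\tau(k)\}. \tag{8}$$

*For $2\le k\le n-2$, the supremum of $R_{n,k}$ over the four parameters is exactly $n/k$.*

For fixed parameters, (8) gives $R_{n,k}=1+O(1/k)$. The construction that approaches $n/k$ sends $\theta\to\infty$ and $\sigma_0\to1$.

## 4 Application to species sampling

The bound (8) is easy to evaluate on the tomato flower library analyzed by Camerlenghi *et al.* (2018), where $n=2586$ and $k=1825$. With the parameters fixed at their reported posterior means, $(\theta_0,\theta,\sigma)=(520.8,\,1179.7,\,0.6155)$, it gives $R_{n,k}<1.11$. Over the same frequency vectors, the Good–Turing estimate ranges from 0.41 to 0.71.

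Our last result allows the depth and the parameters to be learned from the data. Put $\Pi^*(\boldsymbol n)=\sup_{d,\boldsymbol c}\Pi_{\boldsymbol c}(\boldsymbol n)$, which bounds the EPPF under every hyperprior. We compare it with the Gibbs-type EPPF of the normalized $\sigma$-stable process,

$$\Phi_\sigma(\boldsymbol n)=\frac{\sigma^{k-1}(k-1)!}{(n-1)!}\prod_{j=1}^k(1-\sigma)_{n_j-1}.$$

For a common $P_0$, ratios of EPPFs are Bayes factors.

**Theorem 4.** *Let the data be iid from a discrete law with masses $q_j\sim aj^{-1/\sigma}$, where $a>0$ and $0<\sigma<1$. There is a constant $C$ such that, with probability tending to one,*

$$\Pi^*(\boldsymbol n)\le(1+o(1))\,\frac{\prod_j(n_j-1)!}{s(n,k)}\le C\sqrt k\,\sup_{c>0}\Pi_{(c)}(\boldsymbol n). \tag{9}$$

*Moreover, $k$ is of order $n^\sigma$ and*

$$\log\frac{\Phi_\sigma(\boldsymbol n)}{\Pi^*(\boldsymbol n)}=k\log\log n+O_{\mathbb P}(k). \tag{10}$$

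On such data the best Dirichlet process loses about $k\log\log n$ in log marginal likelihood. Arbitrarily many further levels, all tuned to the sample, recover at most $\frac12\log k+O(1)$ of this loss.

## 5 Concluding remarks

Dirichlet hierarchies do leave the Gibbs-type class, but for a single exchangeable sample they remain close to it at every depth. With fixed parameters, their discovery probability is determined by $(n,k)$ up to a bounded factor. With any hyperprior, their odds between observed species lie between those of Gibbs-type priors of index $-1$ and $0$.

We have not determined the best depth-free bound on $R$, and we know of no example exceeding 4. Our results do not concern the sharing of information among several samples.

## A Appendix

We repeatedly use likelihood ratio ordering: if the ratio of two densities is nondecreasing, the first gives at least as large a mean as the second to every nondecreasing function.

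### A.1 A lemma on beta integrals

For real $r,s$ and $x\in(0,1)$, let $h(r,s;x)=x^{r-1}(1-x)^{s-1}/\{\Gamma(r)\Gamma(s)\}$. For $a>0$ and $\alpha\in\{0,1\}$, put

$$I_\alpha(a,x)=\int_0^a h(t+\alpha,a-t+\alpha;x)\,{\rm d}t,\qquad f_a(x)=\Gamma(a+1)I_1(a,x).$$

The function $f_a$ is a continuous version of the binomial sum. Part (ii) below is the integral analogue of a monotonicity that follows from Theorem 1.3 of Hara & Hino (2010).

**Lemma 1.** *(i) On $0<x\le1/2$, $I_0(a,\cdot)$ is nonincreasing and $I_1(a,\cdot)$ is nondecreasing. (ii) For each $x$, $f_a(x)$ is nondecreasing in $a$.*

*Proof.* We have $\partial_xh(r,s;x)=h(r-1,s;x)-h(r,s-1;x)$. With $S=a+2\alpha-1$, the integral telescopes to

$$\partial_xI_\alpha=\int_{\alpha-1}^{\alpha}\{h(r,S-r;x)-h(S-r,r;x)\}\,{\rm d}r. \tag{11}$$

The integrand is odd about $r=S/2$, so the upper limit may be replaced by $\min\{\alpha,S-\alpha\}$. On the remaining range, $r<S-r$ and $S-r>0$. For $x<1/2$ the integrand therefore has the sign of $\Gamma(r)$, which is negative if $\alpha=0$ and positive if $\alpha=1$. This proves (i).

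Let $Y_{r,s}$ denote a beta variable. Since $f_a(0+)=0$, integrating (11) gives

$$f_a(x)=\int_0^1\{\mathbb P[Y_{r,a+1-r}\le x]-\mathbb P[Y_{a+1-r,r}\le x]\}\,{\rm d}r.$$

The first probability increases with $a$ and the second decreases. □

### A.2 Proof of Theorem 1

Set $u_0(\xi)=1$ and $u_1(\xi)=1/\{\xi(1-\xi)\}$. Let $\mathcal C$ consist of the functions $u:(0,1)\to[0,\infty]$ that are symmetric about $1/2$ and such that, on $(0,1/2]$, $u/u_0$ is nonincreasing and $u/u_1$ is nondecreasing. This cone is closed under mixtures. Each of its members is either finite or identically infinite.

*Step 1: beta kernels preserve $\mathcal C$.* Define

$$K_au(\xi)=\Gamma(a)\int_0^1h(a\eta,a(1-\eta);\xi)\,u(\eta)\,{\rm d}\eta.$$

For symmetric $u$, fold the integral onto $(0,1/2]$. Apart from positive factors depending on one variable only, the kernel becomes

$$\cosh\Big\{a\big(\tfrac12-\eta\big)\log\frac{1-\xi}\xi\Big\}.$$

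Since $\partial_x\partial_y\log\cosh(xy)\ge0$ for $x,y\ge0$, this kernel has a monotone likelihood ratio in $(\xi,\eta)\in(0,1/2]^2$. Hence $K_au/K_au_\alpha$ inherits the monotonicity of $u/u_\alpha$, for $\alpha=0,1$. Direct substitution gives

$$K_au_0=a^{-1}\Gamma(a)I_0(a,\cdot),\qquad K_au_1=u_1f_a.$$

By Lemma 1(i), $K_a$ maps $\mathcal C$ into itself.

*Step 2: induction on the depth.* Let $m_k$ be the density of the mean measure of ordered $k$-tuples of masses of distinct atoms of $\tilde p$. Then

$$\Pi(\boldsymbol n)=\int m_k(\boldsymbol x)\prod_jx_j^{n_j}\,{\rm d}\boldsymbol x.$$

We claim that every section $\xi\mapsto m_k(z\xi,z(1-\xi),x_3,\dots,x_k)$ belongs to $\mathcal C$.

For $d=1$ we have $m_k(\boldsymbol x)=c_1^k(1-|\boldsymbol x|)^{c_1-1}/\prod_jx_j$ (Watterson, 1976), so the section is a multiple of $u_1$. For $d>1$, the measures $\tilde p_1$ and $\tilde p_2$ have the same infinitely many atoms. Thus $m_k$ is the integral, against $m_k'(\boldsymbol y)\,{\rm d}\boldsymbol y$, of the Dirichlet density with parameters $c_1(y_1,\dots,y_k,1-|\boldsymbol y|)$.

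Write $(y_1,y_2)=(t\eta,t(1-\eta))$. The Dirichlet density is the product of the ${\rm Beta}(c_1t\eta,c_1t(1-\eta))$ density at $\xi$ and a factor free of $\xi$ and $\eta$. Each section of $m_k$ is therefore a mixture of functions $K_{c_1t}u$, with $u$ a section of $m_k'$. Step 1 proves the claim.

*Step 3: the odds.* Suppose that $n_1\ge n_2$. Integrating out $z,x_3,\dots,x_k$ gives a finite $U\in\mathcal C$ with

$$\frac{w_1}{w_2}=\frac{\int_0^1\xi^{n_1+1}(1-\xi)^{n_2}\,U(\xi)\,{\rm d}\xi}{\int_0^1\xi^{n_1}(1-\xi)^{n_2+1}\,U(\xi)\,{\rm d}\xi}.$$

Fold both integrals onto $(0,1/2]$ and put $y=\frac12\log\{(1-\xi)/\xi\}$. The ratio of the folded integrands is

$$\frac{\cosh\{(n_1-n_2+1)y\}}{\cosh\{(n_1-n_2-1)y\}},$$

which is nonincreasing in $\xi$. By likelihood ratio ordering, $w_1/w_2$ is at least its value for $U=u_0$ and at most its value for $U=u_1$. These values are $(n_1+1)/(n_2+1)$ and $n_1/n_2$.

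After clearing denominators, both inequalities are linear in $\Pi$, so they pass to mixtures. □

By (4), $n_i/(n_j+1)\le w_i/w_j\le(n_i+1)/n_j$ for all $i\ne j$. Summing over $i\neq j$ yields

$$(1-w_0)\frac{n_j}{n+k-1}\le w_j\le\frac{n_j+1}{n+1}. \tag{12}$$

### A.3 Two lemmas on the number of tables

In this subsection $c=c_1$, and expectations are conditional on $\boldsymbol n$.

**Lemma 2.** *For every Dirichlet hierarchy,*

$$\mathbb E[L-k]\le\lambda_c(n-k),\qquad \mathbb E[n-L]\ge\frac{k(n-k)}{3(c+k)}.$$

*Proof.* If $d=1$, then $L=k$ and both bounds are clear. Otherwise let $y_j=\tilde p_2(\{x_j^*\})$. Given the data and $\tilde p_2$, the variable $\ell_j-1$ is a sum of Bernoulli variables with means $1/\{1+r/(cy_j)\}$, for $1\le r<n_j$.

Since $\sum_jy_j\le1$, at most $ct$ of the $n-k$ numbers $r/(cy_j)$ lie in $[0,t]$. The $i$th smallest of them is therefore at least $i/c$. This gives the first bound.

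If $n_j\ge2$, then (12) gives $\mathbb Ey_j=\mathbb Ew_j'(\boldsymbol\ell)\le(n_j+1)/k\le3n_j/(2k)$. By Jensen's inequality,

$$\mathbb E[n_j-\ell_j]\ge\sum_{r=1}^{n_j-1}\frac r{3cn_j/(2k)+n_j}=\frac{k(n_j-1)}{3c+2k}.$$

Summing over $j$ gives the second bound. □

**Lemma 3.** *Let $d\ge2$ and $b>0$. Suppose that $w_j'(\boldsymbol\ell)\ge\ell_j/(|\boldsymbol\ell|+b)$ for all $\boldsymbol\ell$ of length $k$ and all $j\ge1$. Then*

$$\mathbb E\frac1{L+b}\le\frac{1+n/(2c)}{n+b} \tag{13}$$

*and*

$$\Big(\mathbb E\frac1{L+b}\Big)^{-1}\ge\lambda_c(n-1)+\frac{(b+1)c}{c+n-1}\ge\chi_c(n+b), \tag{14}$$

*where $\chi_c(x)=c\log\{1+x/(c+1)\}=\varphi_c(x+1)-\varphi_c(1)$.*

*Proof. Step 1: reduction to two levels.* By (2), the posterior of $\boldsymbol\ell$ is proportional to

$$G(\boldsymbol\ell)\,\frac{c^{L}}{(b)_L}\prod_j(\ell_j-1)!\,s(n_j,\ell_j),\qquad G(\boldsymbol\ell)=\frac{(b)_L\,\Pi'(\boldsymbol\ell)}{\prod_j(\ell_j-1)!}.$$

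The hypothesis says that $G$ is nondecreasing in each coordinate. The sequence $\ell\mapsto(\ell-1)!\,s(m,\ell)$ is log-concave, by Newton's inequalities for the real-rooted polynomial $(x+1)_{m-1}$.

We use the theorem of Efron (1965): for independent integer variables with log-concave laws, the conditional mean of a coordinatewise nondecreasing function, given their sum, is nondecreasing in the sum. It shows that the law of $L$ has a nondecreasing likelihood ratio with respect to the law obtained for constant $G$. We may therefore assume that $G$ is constant, which is the case of the HDP with parameters $(c,b)$.

*Step 2: reduction to one species.* Let $V\mid L\sim{\rm Beta}(b,L)$, so that $\mathbb EV=b\,\mathbb E[1/(L+b)]$. For $t\ge0$, put

$$g_m(t)=\frac{\sum_\ell s(m,\ell)t^{\ell-1}}{(m-1)!}=\frac{\Gamma(t+m)}{\Gamma(t+1)\Gamma(m)},\qquad H=g_{n_1}*\dots*g_{n_k},$$

where $*$ is convolution on $[0,\infty)$. Convolving the monomials shows that $V$ has density proportional to

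$$v^{b-1}H(c(1-v)),\qquad 0<v<1. \tag{15}$$

We claim that $H/g_n$ is nondecreasing. The formula for beta moments gives

$$\frac{(g_m*g_{m'})(a)}{g_{m+m'}(a)}=\mathbb Ef_a(Y_{m,m'}),$$

which is nondecreasing in $a$ by Lemma 1(ii). Also, $g_{m'}$ is log-concave, so the density proportional to $g_m(t)g_{m'}(a-t)$ on $(0,a)$ increases with $a$ in likelihood ratio order. Consequently, if $\tilde H/g_m$ is nondecreasing, so is $(\tilde H*g_{m'})/(g_m*g_{m'})$. Multiplying the two ratios proves the claim by induction on $k$.

It follows that $\mathbb EV$ is at most the mean of the density on $(0,1)$ proportional to

$$v^{b-1}\prod_{r=1}^{n-1}(a_r-v),\qquad a_r=1+r/c.$$

*Step 3: comparison with a beta law.* Suppose that $A\ge1$ and $\gamma\ge0$ satisfy $\sum_r1/(a_r-v)\ge\gamma/(A-v)$ on $(0,1)$. Then the last density is below that of $AY_{b,\gamma+1}$ in likelihood ratio order, and so $\mathbb EV/b\le A/(b+\gamma+1)$.

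By Jensen's inequality we may take $A=1+n/(2c)$ and $\gamma=n-1$, which gives (13). We may also take $A=1+(n-1)/c$ and $\gamma=A\lambda_c(n-1)$, because $a_r\le A$ implies $1/(a_r-v)\ge(A/a_r)/(A-v)$. This gives the first inequality in (14). The second follows by comparison with $\int_1^{n+b+1}c/(c+x)\,{\rm d}x$. □

### A.4 Proof of Theorem 2

By (3), the middle term of (6) is $\mathbb E[1/(c_2+L)]$. The lower bound follows from Jensen's inequality and Lemma 2. The upper bound follows from $L\ge k$ and from (14) with $b=c_2$. The two bounds differ by a factor of at most 2, so $R\le2$.

For the reverse inequality, fix $\rho\in(0,1)$, set $m=\lceil e^{\rho k/c_1}\rceil$ and $n=km$, and let $k\to\infty$. Then $c_1\log n$ and $\lambda_{c_1}(m-1)$ are both asymptotic to $\rho k$. We shall use the fact that $s(r,f+1)/(r-1)!$ is the $f$th elementary symmetric function of $1,1/2,\dots,1/(r-1)$. In particular,

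$$\frac{f!\,s(r,f+1)}{(r-1)!}\le(1+\log r)^f. \tag{16}$$

Consider first the sample $(n-k+1,1,\dots,1)$. By (2) and (16),

$$\frac{\mathbb P[L=k+f]}{\mathbb P[L=k]}\le\Big\{\frac{c_1(1+\log n)}k\Big\}^f.$$

Thus $L-k$ is tight, and $k\,\mathbb E[1/(c_2+L)]\to1$.

Consider next the sample $(m,\dots,m)$. Write $H(a)=a^{k-1}\int\prod_jg_m(ax_j)\,{\rm d}\boldsymbol x$, where the integral is over the simplex $\sum_jx_j=1$. For $a\le c_1$, differentiation gives

$$c_1\frac{H'(a)}{H(a)}\ge\kappa:=k-1+\lambda_{c_1}(m-1).$$

By (15), $V$ is below a gamma variable of shape $c_2$ and rate $\kappa$ in likelihood ratio order. So $\mathbb E[1/(c_2+L)]\le1/\kappa$, where $\kappa\sim(1+\rho)k$. Hence $R\ge1+\rho$ for every $\rho<1$. □

### A.5 Proof of Theorem 3

We first find values of $b$ for which Lemma 3 applies at any depth.

**Lemma 4.** *Let $B=4/\sum_{i=1}^dc_i^{-1}$. Then*

$$w_0\le\frac B{B+n+k-1},\qquad w_j\ge\frac{n_j}{B+n+k-1}\quad(j\ge1).$$

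*Proof.* The second bound follows from the first and (12). We prove the first by induction on $d$. Put $c=c_1$ and $m=n+k-1\le2n$.

By (3), $w_0\le c/(c+n)\le2c/(2c+m)$. This suffices if $B\ge2c$, and in particular if $d=1$.

Otherwise $B'=4/\sum_{i\ge2}c_i^{-1}<4c$. By the induction hypothesis, Lemma 3 applies with $b=B'+k-1$, and $w_0'(\boldsymbol\ell)\le B'/(L+b)$. Then (3) and (13) give

$$\frac1{w_0}\ge\Big(1+\frac n{2c+n}\Big)\Big(1+\frac m{B'}\Big)\ge1+\frac m{B'}+\frac{m/2+nm/(4c)}{2c+n}=1+\frac m{B'}+\frac m{4c}=1+\frac mB.\qquad\square$$

The elementary inequality $\log(1+z)\le z/\sqrt{1+z}$, for $z\ge0$, implies $1/\varphi_c(x)-1/x\ge1/\{2(c+x)\}$. Telescoping over $i<m$ and bounding the last term by $1/\nu_m$, we obtain

$$\sum_{i=1}^m\frac1{c_i+\nu_i}\le\frac3{\nu_m},\qquad 1\le m\le d. \tag{17}$$

*Lower bound in (7).* Let $\varepsilon_i=\mathbb E[N_i-k\mid\boldsymbol n]$. Apply Lemma 2 at each level of the posterior Markov chain. Since $\varphi_c$ is concave and increasing, this gives

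$$\varepsilon_i\le\nu_i,\qquad \frac{\varepsilon_i}{c_i+k}\le\frac{3(\varepsilon_i-\varepsilon_{i+1})}k.$$

The sequence $\nu_i$ is decreasing. Let $m\le d$ be the last index with $\nu_m\ge k$, so that $\varepsilon_{m+1}\le k$. By Jensen's inequality in (3), $-\log w_0\le\sum_i\log\{1+(k+\varepsilon_i)/c_i\}$. Hence

$$\log\frac W{w_0}\le\sum_{i\le m}\frac k{c_i+\nu_i}+\sum_{i>m}\frac{\varepsilon_i}{c_i+k}\le\frac{3k}{\nu_m}+\frac{3\varepsilon_{m+1}}k\le6.$$

*Upper bound in (7).* Let $\mathbb E^+$ denote posterior expectation given the enlarged sample $(\boldsymbol n,1)$. Write $M_i+1$ for its number of customers at level $i$, so that $M_i\ge k$. The relation between path weights that gave (3) also gives

$$\frac1{w_0(\boldsymbol n)}=\mathbb E^+\prod_i(1+M_i/c_i).$$

By Jensen's inequality,

$$\log\frac{w_0}W\le\sum_{i=1}^d\delta_i,\qquad \delta_i=\mathbb E^+\log\frac{c_i+\max\{k,\nu_i\}}{c_i+M_i}.$$

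Put $B_i=4/\sum_{r\ge i}c_r^{-1}$. This sequence is increasing, and $B_i\le4c_i$. We divide the indices into three groups.

(a) If $\nu_i\le k$, then $\delta_i\le0$.

(b) If $k<\nu_i<B_i$, then $\delta_i\le\nu_i/c_i$. If $i_0$ is the first such index, these terms sum to at most $4\nu_{i_0}/B_{i_0}\le4$.

(c) The remaining indices, if any, form an initial segment $\{1,\dots,m\}$, with $\nu_m>k$ and $\nu_m\ge B_m$. Fix $i\le m$, and set

$$b=k+B_i,\qquad Z_r=M_r+1+b,\qquad z_r=1/\mathbb E^+[1/Z_r].$$

By Lemma 4 with $k+1$ species, Lemma 3 applies with this $b$ at every level $r<i$. The map $y\mapsto1/\chi_c(1/y)$ is concave, because

$$\frac1{\log(1+1/y)}=\int_0^1y^t(1+y)^{1-t}\,{\rm d}t.$$

So (14) and Jensen's inequality give $z_{r+1}\ge\chi_{c_r}(z_r)\ge\varphi_{c_r}(z_r+1)-1$. By induction, $z_i+1\ge\nu_i$. Also $z_i\ge3$, because $Z_i\ge2k+1$. Concavity of $y\mapsto y/(1+c_iy)$ now yields

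$$\mathbb E^+\frac1{c_i+Z_i}\le\frac1{c_i+z_i}\le\frac4{3(c_i+\nu_i)}.$$

The variable $t=(b+1)/(c_i+M_i)$ is at most $(2k+4c_i)/(c_i+k)\le4$. Therefore

$$\log(1+t)\le\sqrt5\,\frac t{1+t}=\sqrt5\,\frac{b+1}{c_i+Z_i}.$$

Since $b+1\le3\nu_m$ and $\nu_m>1$, we conclude that

$$\delta_i=\mathbb E^+\log\frac{c_i+\nu_i}{c_i+Z_i}+\mathbb E^+\log(1+t)\le\frac{1+\sqrt5\,(b+1)}{c_i+z_i}\le\frac{4(1+3\sqrt5)\,\nu_m}{3(c_i+\nu_i)}.$$

By (17), the terms in group (c) sum to at most $4(1+3\sqrt5)<31$. Adding the three groups proves (7).

*The supremum is at least 4.* Place a first level with parameter $c_1$ over the hierarchy of Example 1. With the sample fixed, let $d\to\infty$ and then $t\to\infty$. Write $f_j=\ell_j-1$ and $F=\sum_jf_j$. By (2) and (5), the limiting posterior of $\boldsymbol f$ is proportional to

$$\frac1{(2k)_F}\prod_j(f_j+1)!\,\frac{c_1^{f_j}s(n_j,f_j+1)}{(n_j-1)!}.$$

By (3) and (5), $w_0$ is asymptotic to a factor free of the frequencies times $\mathbb E[1/\{(2k+F)(2k+F+1)\}]$.

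Fix $k$ and $\rho\in(0,1)$. Take $c_1=y/\log n$ with $y=2\rho k$, and let $n\to\infty$ through multiples of $k$. If $n_j\ge n/k$, then $c_1^fs(n_j,f+1)/(n_j-1)!\to y^f/f!$. Dominated convergence applies, by (16) and $\prod_j(f_j+1)!\le(2k)_F$.

For equal frequencies, the limit law of $F$ is Poisson with mean $y$, because $\sum_{|\boldsymbol f|=F}\prod_j(f_j+1)=(2k)_F/F!$. For $(n-k+1,1,\dots,1)$, the limit law has weights

$$\frac{(F+1)\,y^F}{(2k)_F}\le(F+1)\rho^F,$$

with weight 1 at $F=0$, so it is tight as $k\to\infty$. The ratio of the two discovery probabilities thus tends to $(1+\rho)^2$ as $k\to\infty$. Finally let $\rho\to1$. □

### A.6 Proof of Proposition 1

By Section 3.2 of Camerlenghi *et al.* (2018),

$$w_0=\frac{\theta_0+k\sigma_0}{\theta+n}\,\mathbb E[\tau(L)\mid\boldsymbol n],$$

and the posterior of $\boldsymbol\ell$ is proportional to

$$\prod_{r=1}^{L-1}(\theta+r\sigma)\prod_j(1-\sigma_0)_{\ell_j-1}$$

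times a positive factor free of $(\theta,\sigma_0)$. Since $\tau$ is monotone and $k\le L\le n$, (8) follows. Its right-hand side is at most $n/k$.

Now let $m=n-k\ge2$, put $1-\sigma_0=\theta^{-(m-1/2)}$, and let $\theta\to\infty$ with $\sigma$ and $\theta_0$ fixed. Relative to $\boldsymbol\ell=(1,\dots,1)$, the weight of $\boldsymbol\ell$ has order $\theta^{L-k-(m-1/2)J}$, where $J=\#\{j:\ell_j>1\}$.

For the sample $(m+1,1,\dots,1)$, the exponent is positive only at $L=n$. For the sample $(m,2,1,\dots,1)$, it is negative unless $L=k$. Hence $\liminf R_{n,k}\ge(\theta_0+n)/(\theta_0+k)$. Let $\theta_0\to0$. □

### A.7 Proof of Theorem 4

*Step 1: majorization.* For a frequency vector $\boldsymbol m$, put $S_{\boldsymbol m}(r)=\sum_j\min\{m_j,r\}$. For vectors with the same sum and length, $\boldsymbol m\prec\boldsymbol n$ means that $S_{\boldsymbol m}(r)\ge S_{\boldsymbol n}(r)$ for all integers $r\ge1$. Equivalently, up to order, $\boldsymbol m$ is obtained from $\boldsymbol n$ by moving units from larger to smaller coordinates.

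By the upper bound in (4), such a move cannot decrease $\Pi_{\boldsymbol c}(\boldsymbol m)/\prod_j(m_j-1)!$. Let $Q$ be the Ewens law conditioned on having $k$ blocks, which gives a set partition with block sizes $\boldsymbol m$ the probability $\prod_j(m_j-1)!/s(n,k)$. Summing $\Pi_{\boldsymbol c}$ over the set partitions with $\boldsymbol m\prec\boldsymbol n$, we obtain

$$1\ge\frac{\Pi_{\boldsymbol c}(\boldsymbol n)}{\prod_j(n_j-1)!}\;s(n,k)\;Q(\boldsymbol m\prec\boldsymbol n) \tag{18}$$

for every $d$ and $\boldsymbol c$.

*Step 2: the sample.* Under the stated assumption, $k/n^\sigma$ tends almost surely to a positive constant, and the proportion of singletons among the $k$ species tends to $\sigma$ (Karlin, 1967).

Let $r_0=\lceil(\log n)^{5/\sigma}\rceil$. Then

$$\mathbb ES_{\boldsymbol n}(r_0)\le\sum_j\min\{nq_j,r_0\}=O(n^\sigma r_0^{1-\sigma}).$$

By Markov's inequality, the following hold with probability tending to one: $k\asymp n^\sigma$, there are at least $\sigma k/2$ singletons, and $S_{\boldsymbol n}(r_0)\le r_0k/(\log n)^3$. Fix such a sample.

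*Step 3: the Ewens partition.* Choose $\theta$ so that the Ewens law $P_\theta$ on partitions of $\{1,\dots,n\}$ has $k$ blocks on average. Then $\theta\asymp k/\log n$. The number of blocks $K$ is a sum of independent Bernoulli variables, so its integer mean is a mode (Darroch, 1964). Its variance is at most $k$, and Chebyshev's inequality gives

$$P_\theta(K=k)\ge\frac1{C_0\sqrt k} \tag{19}$$

for an absolute constant $C_0$.

By the Ewens formula, the expected number of ordered tuples of distinct blocks with sizes $t_1,\dots,t_j$, of total $t\le n$, is

$$\prod_{i=1}^j\frac\theta{t_i}\ \prod_{i=1}^t\frac{n-i+1}{\theta+n-i}\le\Big(\frac n{n+\theta-1}\Big)^t\prod_{i=1}^j\frac\theta{t_i}\qquad(\theta\ge1).$$

Taking $j=1$ shows that some block exceeds $r_1=n(\log n)^3/k$ with probability $o(1/n)$. Taking $j=\lceil\sigma k/2\rceil$ shows that at least $\sigma k/2$ blocks have size at most $r_0$ with probability at most $\{\theta(1+\log r_0)\}^j/j!=o(1/n)$. By (19), both events have $Q$-probability $o(1)$.

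Outside these two events we have $\boldsymbol m\prec\boldsymbol n$, since

- for $r\le r_0$, $\ S_{\boldsymbol m}(r)\ge k+(r-1)(1-\sigma/2)k\ge S_{\boldsymbol n}(r)$;
- for $r_0\le r\le r_1$, $\ S_{\boldsymbol m}(r)\ge rn/r_1\ge(r/r_0)S_{\boldsymbol n}(r_0)\ge S_{\boldsymbol n}(r)$;
- for $r\ge r_1$, $\ S_{\boldsymbol m}(r)=n$.

Now (18) gives the first inequality in (9). The second follows from (19) and the identity $\Pi_{(\theta)}(\boldsymbol n)=P_\theta(K=k)\prod_j(n_j-1)!/s(n,k)$.

*Step 4: the Bayes factor.* Since $\Pi^*\ge\Pi_{(\theta)}$, Step 3 shows that $\log\Pi^*(\boldsymbol n)$ equals $\log\{\prod_j(n_j-1)!/s(n,k)\}+O(\log k)$. Up to this error, the left-hand side of (10) is

$$(k-1)\log\sigma+\log\frac{(k-1)!\,s(n,k)}{(n-1)!}+\sum_{j=1}^k\log\frac{(1-\sigma)_{n_j-1}}{(n_j-1)!}.$$

The fraction in the second term is the sum of $1/(i_1\cdots i_{k-1})$ over ordered tuples of distinct positive integers less than $n$. It lies between $(\sum_{i=k}^{n-1}1/i)^{k-1}$ and $(1+\log n)^{k-1}$, so its logarithm is $k\log\log n+O(k)$.

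Each fraction in the last sum lies between $(1-\sigma)/n_j$ and 1. Moreover,

$$\mathbb E\sum_{j=1}^k\log n_j\le\sum_{j\ge1}\log(1+nq_j)=O(n^\sigma).$$

The last sum is therefore $O_{\mathbb P}(k)$, which proves (10). □
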